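# Learning Convex Functions in Gaussian Space: Tight Statistical Query Bounds and Superpolynomial Sample Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

A $1$-Lipschitz convex function on $\mathbb R^d$ can be learned to error $\varepsilon$ under the Gaussian measure from $d^{O(1/\varepsilon^2)}$ samples, and convexity can be tested at the same cost. These bounds come from low-degree approximation, which does not use convexity. The known lower bound applies only to learners that make correlational queries. We show that, for small fixed $\varepsilon$, the statistical query complexity of both learning and testing is $d^{\Theta(1/\varepsilon^2)}$. The lower bound allows arbitrary bounded queries and holds with noiseless labels. For unrestricted algorithms, we show that both tasks require $\exp(\Omega(\varepsilon^{-2}+\varepsilon^{-1}\log d))$ samples whenever $d^{-1/2}\lesssim\varepsilon\lesssim1$. This determines the logarithm of the sample complexity up to a factor of $\log d$ and rules out every bound of the form $C(\varepsilon)\,\mathrm{poly}(d)$.

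## 1 Introduction

We consider the problem of learning an unknown convex function of many variables from its values at Gaussian random points. Convexity is a standard modeling assumption for costs, utilities and value functions. In a fixed dimension its statistical value is well understood: it improves the minimax squared error of Lipschitz regression from $N^{-2/(d+2)}$ to $N^{-4/(d+4)}$, where $N$ is the sample size. These rates carry dimension-dependent constants, and say little when the accuracy is fixed and $d$ grows.

Ferreira Pinto Jr., Marcussen, Mossel and Nadimpalli (2025) studied this high-dimensional regime for $1$-Lipschitz functions on Gaussian space. They gave a learner and a convexity tester that use $d^{O(1/\varepsilon^2)}$ samples. They also proved a lower bound of $d^{\mathrm{poly}(1/\varepsilon)}$ for learning with correlational statistical queries. The upper bound is also sufficient for learning an arbitrary Lipschitz function. The lower bound leaves room for an algorithm that processes labels nonlinearly and needs only $C(\varepsilon)\,\mathrm{poly}(d)$ samples. This raises the following question.

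> *Does convexity make a Lipschitz function substantially easier to learn in high dimensions, and is it substantially cheaper to test convexity than to learn?*

For statistical query algorithms we answer both parts in the negative: learning and testing each have complexity $d^{\Theta(1/\varepsilon^2)}$. For arbitrary algorithms, we prove that each task needs at least $d^{\Omega(1/\varepsilon)}$ samples and at least $2^{\Omega(1/\varepsilon^2)}$ samples. To our knowledge, these are the first lower bounds for either task that exclude $C(\varepsilon)\,\mathrm{poly}(d)$ samples without restricting the algorithm.

### 1.1 Related work

Rates for convex regression in a fixed dimension rest on the entropy bounds of Bronshtein (1976). Kur and Putterman (2022) attain them, up to logarithms, in polynomial time. The high-dimensional theory has mostly concerned convex *sets*. Klivans, O'Donnell and Servedio (2008) showed that learning them to small constant error takes $2^{\widetilde\Theta(\sqrt d)}$ Gaussian samples. Chen, Freilich, Servedio and Sun (2017) obtained the analogous result for two-sided testing. Both lower bounds use random polytopes in the style of Nazarov (2003), and our $2^{\Omega(1/\varepsilon^2)}$ bound adapts that idea to functions. Results for sets do not transfer directly, because indicators are not Lipschitz and a real label carries more information than a bit.

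The statistical query (SQ) model is due to Kearns (1998). For real labels, correlational lower bounds can be misleading. Goel et al. (2020) and Diakonikolas, Kane, Kontonis and Zarifis (2020) proved such bounds for ReLU networks, and Chen, Klivans and Meka (2021) avoided their dependence on the dimension by filtering on the label. Hardness against all queries requires moments to match *conditionally on the label*. This principle underlies the generative exponent of Damian, Pillaud-Vivien, Lee and Bruna (2024), which builds on the moment-matching method of Diakonikolas, Kane and Stewart (2017). Joshi, Koubbi, Misiakiewicz and Srebro (2025) develop it using spherical harmonics. We follow the same principle. Our contribution is to obtain conditional moment matching of order $1/\varepsilon^2$ while keeping the target convex and Lipschitz.

Two classical devices enter the constructions. One is the normalizing transformation of Cornish and Fisher (1938), in the conditional form of Rosenblatt (1952). The other is to offset a quadratic violation of the supporting-hyperplane inequalities by adding a curved term. Senapati and Blanchet (2026) use this device in convex regression.

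## 2 Setup and Framework

### 2.1 Notation

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^d$. For functions, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\gamma)$. For vectors, $|\cdot|$ is the Euclidean norm, and we write $\theta=x/|x|$. Matrices carry the operator norm $\|\cdot\|_{\rm op}$ and the Frobenius norm $\|\cdot\|_F$. We put
$$\operatorname{dist}(f)=\inf\{\|f-h\|:\ h:\mathbb R^d\to\mathbb R\text{ convex}\}.$$

The symbol $\zeta$ denotes a standard normal variable independent of everything else. Its density is $\varphi$ and its distribution function is $\Phi$. The monic Hermite polynomials are $\mathrm{He}_j$, and $h_j=\mathrm{He}_j/\sqrt{j!}$. The adjoint of $\partial_i$ in $L^2(\gamma)$ is $\partial_i^*=x_i-\partial_i$. The letters $c,C$ denote positive universal constants whose values may change.

### 2.2 Setting

The target is an unknown $1$-Lipschitz function $f:\mathbb R^d\to\mathbb R$. An example is a pair $(x,f(x))$ with $x\sim\gamma$. We consider two tasks, each with success probability $2/3$.

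- An **$\varepsilon$-learner** must output a function $h$ with $\|h-f\|\le\varepsilon$ whenever $f$ is convex. The output need not be convex.
- An **$\varepsilon$-tester** must accept if $f$ is convex and reject if $\operatorname{dist}(f)\ge\varepsilon$.

In the sample model, the algorithm receives independent examples. In the SQ model with tolerance $\nu$, it adaptively submits measurable functions $u:\mathbb R^d\times\mathbb R\to[-1,1]$. For each one it receives a number within $\nu$ of $\mathbb E\,u(x,f(x))$. In the SQ model we also normalize the target by $|\mathbb Ef|\le1$. Algorithms may be randomized, and their running time is unrestricted.

## 3 Complexity Bounds

We first record the benchmark given by low-degree approximation. It is essentially the upper bound of Ferreira Pinto Jr. et al. (2025). Appendix A contains the short proof.

**Proposition 3.1 (Upper bounds).** *For $d\ge2$ and $0<\varepsilon\le1$, both tasks can be solved with $\exp(C\varepsilon^{-2}\log(2+d\varepsilon^2))$ samples. They can also be solved with $d^{C/\varepsilon^2}$ statistical queries of tolerance $d^{-C/\varepsilon^2}$.*

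Table 1 compares this benchmark with our lower bounds.

**Table 1.** Complexity of learning and of testing.

| Model | Upper bound | Lower bound (this paper) |
|---|---|---|
| SQ, fixed $\varepsilon$ | $d^{O(1/\varepsilon^2)}$ | $d^{\Omega(1/\varepsilon^2)}$ |
| Samples, $d^{-1/2}\lesssim\varepsilon\lesssim1$ | $\exp(O(\varepsilon^{-2}\log d))$ | $\exp(\Omega(\varepsilon^{-2}+\varepsilon^{-1}\log d))$ |
| Samples, $\varepsilon\asymp d^{-1/2}$ | $2^{O(d)}$ | $2^{\Omega(d)}$ |

### 3.1 Statistical query algorithms

**Theorem 3.2 (Tight SQ bound).** *There is a constant $c>0$ with the following property. For every $0<\varepsilon\le c$ and all $d\ge d_0(\varepsilon)$, every SQ $\varepsilon$-learner and every SQ $\varepsilon$-tester with tolerance at least $d^{-c/\varepsilon^2}$ makes at least $c\exp(d^{1/32})$ queries.*

The hard target is a random rotation of one explicit function. We construct a univariate profile $\psi$ of unit variance that is orthogonal to all polynomials of degree $2K$, with $\psi''\ge-1$ and $\mathbb E\psi'^2=O(K)$. A radial quadratic makes $Z_0=d^{-1/2}\sum_l\psi(x_l)$ convex and reveals nothing about the rotation. The Lipschitz constraint then permits an amplitude $\varepsilon\asymp K^{-1/2}$.

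This construction handles correlational queries only, since $Z_0^2$ can have correlation of order $d^{-1/2}$ with low-degree polynomials. We remove these correlations by a conditional normalizing transformation. The Hessian of the correction can exceed the curvature supplied by the quadratic. However, its leading term is confined to one row and one column, so composing with a strictly convex scalar function restores convexity. Appendix B gives the proof.

### 3.2 Arbitrary algorithms

**Theorem 3.3 (Sample lower bound).** *There are constants $c,C>0$ such that, whenever $Cd^{-1/2}\le\varepsilon\le c$, every $\varepsilon$-learner and every $\varepsilon$-tester needs at least*
$$\exp\!\Big(c\Big(\frac1{\varepsilon^2}+\frac{\log d}{\varepsilon}\Big)\Big)$$
*samples.*

For the term $\varepsilon^{-1}\log d$, we perturb $|x|/2$ by a random spherical polynomial of degree $K$ and amplitude of order $\varepsilon$. If $K$ is a small multiple of $1/\varepsilon$, the result agrees with a convex function at most points. If $K$ is a large multiple of $1/\varepsilon$, it is far from convex with constant probability. In both cases $d^{c/\varepsilon}$ labels look independent. For the term $\varepsilon^{-2}$, we take a maximum of random linear functions and destroy its convexity by a measure-preserving rearrangement of its values. Appendix C gives both arguments.

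## 4 Conclusion and future directions

Low-degree approximation is optimal among SQ algorithms for learning and testing Lipschitz convex functions, up to a constant in the exponent. Among all algorithms, its sample complexity is optimal up to a factor of $\log d$ in the exponent. We do not close that last gap. For fixed $\varepsilon$, the exponent of $d$ in the sample complexity lies between $c/\varepsilon$ and $C/\varepsilon^2$. By Theorem 3.2, any learner with exponent $o(\varepsilon^{-2})$ would have to work outside the SQ model.

## Appendix A. Upper bound and general tools

**Proof of Proposition 3.1.** It suffices to find $h$ with $\|h-f\|\le\varepsilon/3$ for every $1$-Lipschitz $f$. The tester then accepts exactly when $\operatorname{dist}(h)\le\varepsilon/2$.

Let $k=\lceil100/\varepsilon^2\rceil$. The Hermite tail of $f$ above degree $k$ has squared norm at most $\mathbb E|\nabla f|^2/k\le\varepsilon^2/100$. There are $D=\binom{d+k}{k}$ remaining orthonormal basis polynomials $h_\beta$.

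In the sample model, subtracting one observed label ensures $|\mathbb Ef|\le10$ with probability $0.99$. In either model, Gaussian concentration and hypercontractivity then give $\mathbb E(fh_\beta)^2\le C3^k$. Empirical means over $CD3^k/\varepsilon^2$ samples therefore estimate the coefficients well enough, and $\log D\le k\log(e(1+d/k))$.

In the SQ model, clip $yh_\beta(x)$ to $[-B,B]$ with $B=C3^k\sqrt D/\varepsilon$, and divide by $B$. For large $C$, clipping changes the mean by at most $\varepsilon/(10\sqrt D)$. Tolerance $\varepsilon/(10B\sqrt D)$ then suffices. ∎

The next lemma certifies that a function is far from convex.

**Lemma A.1.** *Let $M(x)$ be a positive semidefinite matrix field whose entries have two derivatives in $L^2(\gamma)$, and put $g=\sum_{i,j}\partial_i^*\partial_j^*M_{ij}$. Then every $f\in L^2(\gamma)$ satisfies $\operatorname{dist}(f)\,\|g\|\ge-\langle f,g\rangle$.*

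*Proof.* Let $h\in L^2(\gamma)$ be convex. Its Ornstein–Uhlenbeck smoothing $h_t$ is convex, so $\langle h_t,g\rangle=\mathbb E\operatorname{tr}(M\nabla^2h_t)\ge0$. Letting $t\to0$ gives $\langle h,g\rangle\ge0$. Hence $-\langle f,g\rangle\le\langle h-f,g\rangle\le\|h-f\|\|g\|$. ∎

For the sample bounds, fix $b\in(0,1]$. Call two random $(1/b)$-Lipschitz functions $f^+,f^-$ an **$(\alpha,N,b)$-pair** if there is a law $Q$ on $\mathbb R^d\times\mathbb R$ such that:

1. $f^+$ is convex, and $\mathbb P\{\operatorname{dist}(f^-)\ge b\alpha\}\ge b$.
2. For each sign, the law of $N$ examples from a single draw of $f^\pm$ is within $b/10$ of $Q^{\otimes N}$ in total variation.
3. $Q\{|y-h(x)|\le b\alpha\}\le1/2$ for every measurable $h$.

**Lemma A.2.** *If an $(\alpha,N,b)$-pair exists and $\varepsilon\le b^2\alpha/10$, then $\varepsilon$-learning and $\varepsilon$-testing each need at least $N/C_b$ samples, where $C_b$ depends only on $b$.*

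*Proof.* Apply the algorithms to the $1$-Lipschitz functions $bf^\pm$.

Suppose a learner uses fewer than $N$ examples. By Markov's inequality, its rescaled output predicts the next label of $f^+$ to within $b\alpha$ with probability at least $\frac23\cdot0.99=0.66$. Conditions 2 and 3 bound this probability by $0.6$, a contradiction.

Repeating a tester $C_b$ times reduces its error probability to $b/10$. It then accepts $bf^+$ with probability at least $1-b/10$, and $bf^-$ with probability at most $1-b+b/10$. If it used at most $N$ examples in total, condition 2 would bound the difference by $b/5$, again a contradiction. ∎

## Appendix B. The statistical query bound

Fix an integer $K\ge2$ and set
$$\tau=10\sqrt K,\qquad \alpha=\frac1{12\tau},\qquad L=\log d .$$
In this appendix $d\to\infty$, and constants in $O(\cdot)$ may depend on $K$. A quantity is *negligible* if it is $O(d^{-A})$ for every $A$.

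### B.1 A nearly convex profile with no low-degree part

Let $\psi_0(t)=e^{-\tau^2}\cosh(\tau t)$. Expectations of univariate functions are taken under $N(0,1)$.

**Lemma B.1.** *There is a smooth function $\psi$, growing at most exponentially together with its derivatives, that is orthogonal to all polynomials of degree at most $2K$ and satisfies*
$$\mathbb E\psi^2=1,\qquad \mathbb E\psi'^2\le2\tau^2,\qquad \psi''\ge-1,\qquad \mathbb E\psi''\psi_0\ge\tau^2/2 .$$

*Proof.* We have $\psi_0=e^{-\tau^2/2}\sum_{j\text{ even}}\tau^j\mathrm{He}_j/j!$. Direct integration gives $\mathbb E\psi_0^2\in[\frac12,1]$ and $\mathbb E\psi_0'^2\le\tau^2/2$. Let $p_D$ be the part of this series of degree at most $D$. Then
$$\mathbb Ep_{2K}^2\le e^{-\tau^2}\sum_{j\le2K}\frac{\tau^{2j}}{j!}\le4^Ke^{-\tau^2/2}\le\frac14 .$$
Thus $\sigma:=\|\psi_0-p_{2K}\|$ lies in $[\frac12,1]$. Put $\psi=(\psi_0-p_{2K})/\sigma$. Orthogonality and normalization are immediate. Differentiation maps Hermite tails to Hermite tails, so
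$$\mathbb E\psi'^2\le4\mathbb E\psi_0'^2\le2\tau^2,\qquad \psi''=\frac{\tau^2}\sigma(\psi_0-p_{2K-2}),\qquad \mathbb E\psi''\psi_0\ge\tau^2\sigma\ge\frac{\tau^2}2 .$$

For the pointwise bound, use $\mathrm{He}_j(t)=\mathbb E(t+i\zeta)^j$ and $8^{2K}\le e^{\tau^2/24}$ to get
$$|p_{2K-2}(t)|\le e^{-\tau^2/2}\,8^{2K}\,\mathbb Ee^{\tau(|t|+|\zeta|)/8}\le2e^{\tau|t|/8-0.45\tau^2}.$$
If $|t|\ge2\tau$, then $\psi_0(t)\ge\frac12e^{\tau|t|/2}$ exceeds this bound, so $\psi''(t)\ge0$. Otherwise $\psi''(t)\ge-4\tau^2e^{-\tau^2/5}\ge-1$. ∎

### B.2 Decoupling from the low-degree statistics

Define
$$Z_0=\frac1{\sqrt d}\sum_{l=1}^d\psi(x_l),\qquad Z_i=\frac1{\sqrt d}\sum_{l=1}^dh_i(x_l)\quad(1\le i\le K).$$
Write $Z=(Z_0,Z')$, and likewise $z=(z_0,z')\in\mathbb R\times\mathbb R^K$. We use the Edgeworth expansion in total variation.

**Theorem B.2** (Bhattacharya and Ranga Rao, 1976, Theorem 19.5). *Let $\xi$ be a centered random vector in $\mathbb R^m$ with identity covariance and finite moments of all orders. Suppose that some convolution power of its law has a nonzero absolutely continuous component. For every $s\ge1$, the law of the normalized sum of $d$ independent copies of $\xi$ is within $O(d^{-s/2})$, in total variation, of the signed density*
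$$\varphi_m(z)\Big(1+\sum_{j=1}^sd^{-j/2}P_j(z)\Big).$$
*Here $\varphi_m$ is the standard normal density on $\mathbb R^m$, the $P_j$ are polynomials independent of $d$, and $\varphi_mP_1=-\frac16\sum_{a,b,c}\kappa_{abc}\,\partial_a\partial_b\partial_c\varphi_m$ with $\kappa_{abc}=\mathbb E\xi_a\xi_b\xi_c$.*

**Lemma B.3.** *There is $\delta\in(0,1/100]$ such that, for large $d$, some smooth $w:\mathbb R^{K+1}\to\mathbb R$ has the following properties.*

1. *$w(z)=z_0$ whenever $|z_0|>2L$.*
2. *Uniformly in $z$,*
$$|w-z_0|+|\nabla(w-z_0)|+\|\nabla^2w\|_{\rm op}=O(d^{-0.49}),\qquad\|\nabla^2_{z'}w\|_{\rm op}=O(d^{-1/2-\delta/2}).$$
3. *The law of $(w(Z),Z')$ is within $O(d^{-2K})$ of the law of $(\zeta,Z')$ in total variation.*

*Proof.* **The expansion.** The vector $\xi(t)=(\psi(t),h_1(t),\dots,h_K(t))$ is centered, has identity covariance and has all moments. The coordinates of its derivative are linearly independent functions. Hence the map $(t_0,\dots,t_K)\mapsto\sum_i\xi(t_i)$ has a nonzero Jacobian somewhere, and Theorem B.2 applies.

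Take $s=4K$ and write the resulting signed density as
$$e(z)=\varphi(z_0)\varphi_K(z')\sum_{j\ge0}a_j(z')\mathrm{He}_j(z_0).$$
The sum is finite. The functions $a_0-1,a_1,a_2,\dots$ are polynomials of bounded degree with coefficients $O(d^{-1/2})$. Define
$$\Delta(z)=-\frac1{a_0(z')}\sum_{j\ge1}a_j(z')\mathrm{He}_{j-1}(z_0).$$
Since $(\varphi\,\mathrm{He}_{j-1})'=-\varphi\,\mathrm{He}_j$, we have, wherever $a_0\neq0$,
$$e(z)=a_0(z')\varphi_K(z')\,\partial_0\big[\Phi(z_0)+\varphi(z_0)\Delta(z)\big].\tag{1}$$

For $1\le i,j\le K$, orthogonality gives $\kappa_{0ij}=\mathbb E\psi h_ih_j=0$. The leading term of $\Delta$ is therefore $d^{-1/2}q$, where
$$q(z)=-\frac{\kappa_{000}}6(z_0^2-1)-\frac{z_0}2\sum_{i=1}^K\kappa_{00i}z_i .\tag{2}$$
The key point is that $q$ is affine in $z'$.

**The definition of $w$.** Let $R=d^\delta$ and $\mathcal B=\{|z_0|\le L,\ |z'|\le R\}$. Only finitely many monomials occur above. We can therefore choose $\delta=\delta(K)$ so small that, on $2\mathcal B$, we have $a_0\ge1/2$ and
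$$\|\Delta\|_{C^2}=O(d^{-0.49}),\qquad\|\Delta-d^{-1/2}q\|_{C^2}=O(d^{-0.99}).$$

Let $\chi(z)=\chi_1(|z_0|/L)\,\chi_1(|z'|/R)$, where $\chi_1$ is a fixed smooth cutoff equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Define $w$ by
$$\Phi(w)=\Phi(z_0)+\varphi(z_0)\chi(z)\Delta(z).\tag{3}$$
Outside $2\mathcal B$ this means $w=z_0$, which gives property 1.

**Derivative bounds.** On $2\mathcal B$, put $\Theta=w-z_0$. Equation (3) reads
$$\int_0^\Theta e^{-z_0t-t^2/2}\,dt=\chi\Delta .$$
For $|\Theta|\le1/L$, the derivative of the left side in $\Theta$ is bounded above and below by positive constants. The left side also equals $\Theta+\Theta^2\omega(z_0,\Theta)$, where $\|\omega\|_{C^2}=O(L^3)$. A smooth solution therefore exists, and implicit differentiation gives
$$\|\Theta\|_{C^2}=O(d^{-0.49}),\qquad\|\Theta-\chi\Delta\|_{C^2}=O(L^3d^{-0.98}).$$
Consequently $\|\Theta-d^{-1/2}\chi q\|_{C^2}=O(d^{-0.97})$. By (2), the $z'$-Hessian of $\chi q$ has only terms in which a derivative falls on $\chi$. Its norm is
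$$O\big(|q|/R^2+|\nabla_{z'}q|/R\big)=O(L/R).$$
This proves property 2.

**The law of $w$.** On $\mathcal B$, equations (1) and (3) give $e=a_0\varphi_K(z')\,\varphi(w)\,\partial_0w$. The map $z\mapsto(w,z')$ is injective because $\partial_0w>0$. It carries $e\mathbf 1_{\mathcal B}$ to the product density $\varphi(w)\cdot a_0(z')\varphi_K(z')$, restricted to a set containing $\{|w|\le L-1,\ |z'|\le R\}$. The discarded parts of both densities have negligible absolute mass.

The law of $(w(Z),Z')$ is thus within $O(d^{-2K})$ of this product. Taking marginals shows that the second factor is within $O(d^{-2K})$ of the law of $Z'$. This proves property 3. ∎

### B.3 Restoring convexity

Let $\Xi(t)=2t+\sqrt{1+t^2}$, so that $1<\Xi'<3$ and $\Xi''=(1+t^2)^{-3/2}$. Let $\rho$ be a radial $1$-Lipschitz function equal to $(|x|^2-d)/(4\sqrt d)$ for $|x|\le2\sqrt d$.

**Lemma B.4.** *For large $d$, there are $7$-Lipschitz functions $f^\pm$, invariant under permutations of the coordinates, such that*
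$$f^\pm(x)=\rho(x)+\alpha\,\Xi(\pm w(Z))\tag{4}$$
*outside a set of negligible measure. Moreover, $f^+$ is convex, $\operatorname{dist}(f^-)\ge\alpha/2$, and $|\mathbb Ef^\pm|\le1$.*

*Proof.* **Convexity on a cube.** Put $G=\Xi\circ w$. We claim that, uniformly in $z$ and for all $v=(v_0,v')$,
$$v^\top\nabla^2G\,v\ge-O(d^{-1/2-\delta/2})\,|v'|^2 .\tag{5}$$
For $|z_0|>2L$ this is clear, since $G=\Xi(z_0)$ there. Otherwise $cL^{-3}\le\Xi''(w)\le1$, and Lemma B.3 gives
$$
\begin{aligned}
v^\top\nabla^2G\,v&=\Xi''(w)(\nabla w\cdot v)^2+\Xi'(w)\,v^\top\nabla^2w\,v\\
&\ge cL^{-3}v_0^2-O(d^{-0.49})\big(v_0^2+|v_0||v'|\big)-O(d^{-1/2-\delta/2})|v'|^2 .
\end{aligned}
$$
The cross term is at most $d^{-0.1}v_0^2+O(d^{-0.88})|v'|^2$. The coefficient of $v_0^2$ remains positive, which proves (5).

Let $F(x)=(|x|^2-d)/(4\sqrt d)+\alpha G(Z(x))$, and let $J$ be the Jacobian of $Z$. Then
$$\nabla^2F=\frac{I}{2\sqrt d}+\alpha\Big(J^\top\nabla^2G\,J+\sum_{i=0}^K\partial_iG\,\nabla^2Z_i\Big).$$
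We have $0<\partial_0G<4$, and $\nabla^2Z_0\succeq-I/\sqrt d$ by Lemma B.1. For $i\ge1$ and $x\in[-L,L]^d$,
$$\partial_iG=O(d^{-0.49}),\qquad|\nabla Z_i|=O(L^K),\qquad\|\nabla^2Z_i\|_{\rm op}=O(L^K/\sqrt d).$$
The right side of (5) does not involve $v_0$, so no bound on $\nabla Z_0$ is needed. On the cube $[-L,L]^d$ we obtain
$$\nabla^2F\succeq\big(\tfrac12-4\alpha-o(1)\big)I/\sqrt d\succeq0 .$$

**Lipschitz extension.** Let $\Omega$ be the set of points of the cube with $|x|\le1.1\sqrt d$ and $|\nabla Z_0|\le1.5\tau$. The quantity $|\nabla Z_0|^2$ is an average of $d$ i.i.d. variables with all moments finite and mean at most $2\tau^2$. Hence $\gamma(\Omega^c)$ is negligible. On $\Omega$,
$$|\nabla F|\le0.55+4.5\,\alpha\tau+o(1)\le1 .$$

Let $f^+$ be the supremum of the tangent planes of $F$ at points of $\Omega$. It is convex, $1$-Lipschitz and permutation invariant. It equals $F$ on $\Omega$ because $F$ is convex on the cube.

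The map $\Lambda(t)=\Xi(-\Xi^{-1}(t))$ is $3$-Lipschitz. Hence $f^-=\rho+\alpha\Lambda((f^+-\rho)/\alpha)$ is $7$-Lipschitz, and (4) holds on $\Omega$. Both functions have bounded medians, and so bounded fourth moments. The set $\Omega^c$ therefore contributes $o(1)$ to the expectations below. In particular, $\mathbb Ef^\pm\to\alpha\,\mathbb E\,\Xi(\zeta)\in(0,1)$.

**Distance from convexity.** Apply Lemma A.1 with $M=d^{-1/2}\operatorname{diag}(\psi_0(x_l))$, so that $g=d^{-1/2}\sum_l(\partial^{*2}\psi_0)(x_l)$. Then
$$\|g\|^2=\|\psi_0''\|^2+4\|\psi_0'\|^2+2\|\psi_0\|^2\le(1.1\tau^2)^2,\qquad\langle\rho,g\rangle\to\tfrac12e^{-\tau^2/2}.$$

The pair $(Z_0,g)$ has bounded fourth moments. It converges in law to a centered Gaussian pair with covariance $\mathbb E\psi''\psi_0\ge\tau^2/2$. Also $w-z_0\to0$ uniformly and $\mathbb E\,\Xi'(\zeta)=2$. Gaussian integration by parts in the limit gives
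$$\lim_{d\to\infty}\langle\Xi(-w(Z)),g\rangle=-2\,\mathbb E\psi''\psi_0\le-\tau^2 .$$
Thus $-\langle f^-,g\rangle\ge\alpha\tau^2-\frac12e^{-\tau^2/2}-o(1)$. Since $\alpha\tau^2\ge1$, we get $\operatorname{dist}(f^-)\ge\alpha/2$ for large $d$. ∎

### B.4 A random rotation hides the function

Let $Q$ be the law of $(x,\rho(x)+\alpha\Xi(\zeta))$. For $U\in SO(d)$, put $f^\pm_U(x)=f^\pm(U^\top x)$.

**Lemma B.5.** *Let $U$ be Haar distributed. For large $d$, every query $u$ and either sign satisfy*
$$\mathbb P_U\Big\{\big|\mathbb E\,u(x,f_U^\pm(x))-\mathbb E_Qu\big|>d^{-K/20}\Big\}\le2\exp(-d^{1/32}).$$

*Proof.* Fix $f\in\{f^+,f^-\}$ and put $S=(|x|,f(x))$. For $S=(r,y)$, define $u_S(\theta)=u(r\theta,y)$ on the unit sphere. The query value is $A(U)=\mathbb E\,u_S(U\theta)$.

Expand $u_S=\sum_\ell u_{S,\ell}$ in spherical harmonics with respect to the uniform probability measure, so that $\sum_\ell\|u_{S,\ell}\|_2^2\le1$. Put $A_\ell(U)=\mathbb E\,u_{S,\ell}(U\theta)$. Then $A=\sum_\ell A_\ell$ is an orthogonal expansion in $L^2(SO(d))$.

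Let $Y_1,\dots,Y_{D_\ell}$ be an orthonormal basis of the harmonics of degree $\ell$, where $D_\ell\le d^\ell$. Schur orthogonality and the addition formula give
$$\|A_\ell\|_2^2=\frac1{D_\ell}\sum_{b=1}^{D_\ell}\big\|\mathbb E[Y_b(\theta)\,u_{S,\ell}]\big\|_2^2=\mathbb E\big[\langle u_{S,\ell},u_{S',\ell}\rangle\,\mathcal P_\ell(\theta\cdot\theta')\big].\tag{6}$$
Here $(S',\theta')$ is an independent copy of $(S,\theta)$, and the inner product is taken on the sphere. The Gegenbauer polynomial $\mathcal P_\ell$ is normalized by $\mathcal P_\ell(1)=1$.

**Low degrees.** The radius $|x|$ is a function of $Z_2$. By (4), Lemma B.3 and the symmetry of $\zeta$, the law of $(Z',S)$ is within $O(d^{-2K})$ of its counterpart under $Q$. Since $Q$ is rotation invariant, $A_0=\mathbb E_Qu+O(d^{-2K})$.

Now let $1\le\ell\le K$, and let $\bar Y_b$ be the average of $Y_b$ over coordinate permutations. Because $S$ is permutation invariant, $\mathbb E[Y_b(\theta)\mid S]=\mathbb E[\bar Y_b(\theta)\mid S]$. A symmetric polynomial of degree at most $K$ is a polynomial in the first $K$ power sums. So $\bar Y_b(\theta)$ is a function of $Z'$, and it is bounded by $\sqrt{D_\ell}\le d^{K/2}$.

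Under $Q$, the variable $\bar Y_b(\theta)$ is centered and independent of $(|x|,y)$. Testing against bounded functions of $S$ gives
$$\mathbb E\big|\mathbb E[Y_b(\theta)\mid S]\big|=O(d^{K/2-2K}).$$
The first equality in (6) now yields $\|A_\ell\|_2\le d^{-K}$.

**High degrees.** Laplace's formula states that $\mathcal P_\ell(t)=\mathbb E(t+i\sqrt{1-t^2}\,V)^\ell$, where $V$ is one coordinate of a uniform point of $S^{d-2}$. Hence
$$|\mathcal P_\ell(t)|\le\mathbb E_V\big(t^2+(1-t^2)V^2\big)^{\ell/2},$$
and this bound decreases in $\ell$. For $t=\theta\cdot\theta'$, the expression in parentheses has the $\mathrm{Beta}(1,d/2-1)$ law. For $\ell\ge2$, its moment of order $\ell/2$ is
$$\frac{\Gamma(1+\ell/2)\,\Gamma(d/2)}{\Gamma(d/2+\ell/2)}\le(\ell/d)^{\ell/2}.$$
Put $\ell_*=\lfloor\sqrt d\rfloor$. The second equality in (6), together with $\sum_\ell|\langle u_{S,\ell},u_{S',\ell}\rangle|\le1$, gives
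$$\|A_\ell\|_2\le d^{-\ell/8}\quad(K<\ell\le\ell_*),\qquad\sum_{\ell>\ell_*}\|A_\ell\|_2^2\le d^{-\ell_*/4}.\tag{7}$$

**Concentration.** We use Bakry–Émery hypercontractivity (Bakry, Gentil and Ledoux, 2014, Chapter 5). On a compact connected manifold with Ricci curvature at least $\kappa>0$, a Laplace eigenfunction $g$ with eigenvalue $-\lambda$ satisfies $\|g\|_p\le(p-1)^{\lambda/(2\kappa)}\|g\|_2$ for $p\ge2$.

With the Hilbert–Schmidt metric, $SO(d)$ has $\kappa=(d-2)/4$, and $A_\ell$ is an eigenfunction with $\lambda=\ell(\ell+d-2)/2$. Taking $p=d^{1/32}$ gives $\|A_\ell\|_p\le d^{\ell/16}\|A_\ell\|_2$ for $\ell\le\ell_*$. Therefore
$$\Big\|\sum_{\ell=1}^{\ell_*}A_\ell\Big\|_p\le Kd^{-15K/16}+\sum_{\ell>K}d^{-\ell/16}\le d^{-K/16}.$$
By Markov's inequality, this sum exceeds $3d^{-K/16}$ in absolute value with probability at most $e^{-p}$. By (7) and Chebyshev's inequality, the sum over $\ell>\ell_*$ exceeds $d^{-K/16}$ in absolute value with probability at most $d^{K/8-\ell_*/4}\le e^{-p}$. Adding the error in $A_0$ completes the proof. ∎

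**Proof of Theorem 3.2.** Take $K=\lfloor(2520\,\varepsilon)^{-2}\rfloor$. For small $\varepsilon$ we have $K\ge2$ and $\varepsilon\le\alpha/21$. The functions $f_U^\pm/7$ are admissible targets. We suppress the factor $7$ by rescaling labels and outputs.

Suppose the tolerance is at least $d^{-K/20}$ and the algorithm makes at most $m$ queries. The oracle answers $\mathbb E_Qu$ whenever that answer is valid. Fix the algorithm's random bits. If every answer is a $Q$-expectation, then the queries and the output do not depend on $U$. For a learner with output $h$, append the query
$$u_h(x,y)=\min\{1,(y-h(x))^2/\alpha^2\}.$$
By Lemma B.5, all these queries are within $d^{-K/20}$ of their $Q$-expectations, for both signs, except with probability $\eta=4(m+1)\exp(-d^{1/32})$.

On this event, a tester gives the same output for $f_U^+$ and $f_U^-$. The first is convex, and $\operatorname{dist}(f_U^-)\ge\alpha/2\ge7\varepsilon$.

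On the same event, a learner fails. Indeed, $\Xi'>1$ implies $\mathbb E_Qu_h\ge\mathbb P\{|\zeta|\ge1\}>0.3$, whereas $\|h-f_U^+\|\le7\varepsilon\le\alpha/3$ would give $\mathbb E\,u_h(x,f_U^+(x))\le1/9$.

In either case, success probability $2/3$ forces $\eta\ge1/3$, which gives the stated bound on $m$. ∎

## Appendix C. The sample bounds

In this appendix all constants are universal, $d$ exceeds a universal constant, and $o(1)$ terms are uniform over the stated range of $\alpha$.

### C.1 Random polynomial perturbations of the norm

Let $T_k(x)=\sum_{i_1,\dots,i_k}G_{i_1\dots i_k}x_{i_1}\cdots x_{i_k}$, with independent standard normal coefficients. Its covariance is $(x\cdot x')^k$, so its law is rotation invariant. Define the positively homogeneous function
$$F_k(x)=|x|\Big(\frac12+\frac{\alpha}{\sqrt d}\,T_k(\theta)\Big).$$

**Lemma C.1.** *Let $P$ be a centered Gaussian random polynomial of degree at most $j$ in at most $d$ variables, with variance at most $1$ on the unit sphere. With probability at least $1-e^{-3d}(j+1)^{-2}$, we have $|P|\le C\sqrt{d\log(j+2)}$ on the sphere.*

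*Proof.* On each great circle, $P$ is a trigonometric polynomial of degree at most $j$. By Bernstein's inequality, $P$ is $j\sup|P|$-Lipschitz in the geodesic distance. Thus $\sup|P|$ is at most twice the maximum of $|P|$ over a net of mesh $1/(2j+2)$. There is such a net with at most $(C(j+1))^d$ points, and a union bound completes the proof. ∎

Fix a unit vector $\theta$. Write any unit vector as $\theta'=t\theta+sv$, where $v\perp\theta$ is a unit vector, $s\ge0$ and $s^2+t^2=1$. Collecting terms by their degree in $v$ gives
$$T_k(\theta')=\sum_{j=0}^k\binom kj^{1/2}t^{k-j}s^j\,T^{(j)}(v).\tag{8}$$
The $T^{(j)}$ are independent, and each is distributed as $T_j$ in $d-1$ variables.

**Lemma C.2 (Supporting planes).** *There is $c_0\in(0,1/2]$ with the following property. Suppose $K\ge2$ and $\alpha K\le c_0$. For each fixed unit vector $\theta$, with probability at least $1-e^{-d}$, some $1$-Lipschitz linear function lies below $F_K$ on $\mathbb R^d$ and equals it at $\theta$.*

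*Proof.* Work on the event that $|T^{(j)}|\le C\sqrt{d\log(j+2)}$ on the sphere for every $j$. Define a linear function by
$$\ell(t\theta+sv)=\frac t2+\frac\alpha{\sqrt d}\Big(tT^{(0)}+s\sqrt K\,T^{(1)}(v)\Big).$$
Its slope is at most $\frac12+C\alpha\sqrt K\le1$. By (8), $F_K(\theta')-\ell(\theta')=\frac12(1-t)+\alpha\mathcal R/\sqrt d$, where
$$\mathcal R=(t^K-t)T^{(0)}+(t^{K-1}-1)s\sqrt K\,T^{(1)}(v)+\sum_{j\ge2}\binom Kj^{1/2}t^{K-j}s^jT^{(j)}(v).$$

The first coefficient is at most $K(1-t)$ in absolute value. So is the second when $s\sqrt K\le1$. Otherwise the second is at most $2Ks^2\le4K(1-t)$.

For the sum, let $\pi_j$ be the $\mathrm{Binomial}(K,s^2)$ probabilities. The Cauchy–Schwarz inequality gives
$$\sum_{j\ge2}\sqrt{\pi_j\log(j+2)}\le\Big(\sum_j\pi_j\,j(j-1)\Big)^{1/2}\Big(\sum_{j\ge2}\frac{\log(j+2)}{j(j-1)}\Big)^{1/2}\le CKs^2 .$$

Hence $|\mathcal R|\le CK\sqrt d\,(1-t)$. For small $c_0$, the term $\frac12(1-t)$ absorbs this error, so $F_K\ge\ell$ on the sphere, with equality at $\theta$. Homogeneity extends the inequality to $\mathbb R^d$. ∎

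**Lemma C.3 (Higher degree is far from convex).** *Let $d^{-1/4}\le\alpha\le c$ and $m=\lceil2/\alpha\rceil$. Then $F_m$ is $1$-Lipschitz with probability $1-o(1)$, and $\operatorname{dist}(F_m)\ge c\alpha$ with probability at least $c$.*

*Proof.* For a fixed unit vector $v$, the $v$-component of the spherical gradient of $T_m$ is
$$\nabla T_m(\theta)\cdot v-mT_m(\theta)\,\theta\cdot v.$$
This polynomial has degree at most $m+1$, and by (8) it has variance at most $m$ on the sphere. Apply Lemma C.1 to it for every $v$ in a $\frac12$-net of size $5^d$, and also to $T_m$. With probability $1-o(1)$ we get $|\nabla F_m|\le\frac12+C\alpha\sqrt{m\log m}\le1$ away from the origin.

For the second claim, put $P=d^{-m/2}T_m$ and
$$\widetilde F(x)=\frac{d+|x|^2}{4\sqrt d}+\alpha P(x).$$
With $r=|x|/\sqrt d$, we have
$$\widetilde F-F_m=\tfrac14\sqrt d\,(r-1)^2+\alpha(r^m-r)T_m(\theta).$$
Since $m^2=o(d)$, it follows that $\mathbb E\|\widetilde F-F_m\|^2\le C(1+\alpha^2m^2)/d=o(\alpha^2)$. It therefore suffices to treat $\widetilde F$.

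Let $W=(\sqrt d/m)\nabla^2P=r^{m-2}Y/\sqrt d$, where $Y=\nabla^2T_m(\theta)/m$. Use an orthonormal basis whose first vector is $\theta$. By (8), the entries of $Y$ are centered Gaussians, independent up to symmetry, with the following variances:

- at most $m^2$ in the corner;
- at most $m$ in the rest of the first row;
- $1-1/m$ off the diagonal of the remaining block, and twice that on its diagonal.

Thus $\mathbb E\operatorname{tr}Y^2\ge d^2/2$, and Wick's formula gives $\mathbb E\operatorname{tr}Y^4\le3\operatorname{tr}[(\mathbb EY^2)^2]\le Cd^3$. Also $1\le\mathbb Er^{2j}\le e^{j^2/d}$ for integers $j\ge0$. Averaging over both $x$ and the coefficients,
$$B:=\mathbb E\operatorname{tr}W^2\ge d/2,\qquad\mathbb E\operatorname{tr}W^4\le Cd .$$

Apply Lemma A.1 with $M=(I-W)^2$. The map $M\mapsto g$ is adjoint to $\nabla^2$, which has norm at most $2m$ on polynomials of degree at most $2m$. Hence $\mathbb E\|g\|^2\le4m^2\,\mathbb E\|M\|_F^2\le Cm^2d$. Odd powers of $W$ have mean zero, so
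$$\mathbb E\langle\widetilde F,g\rangle=\frac1{\sqrt d}\,\mathbb E\operatorname{tr}\Big[\big(\tfrac12I+\alpha mW\big)(I-W)^2\Big]=\frac{(d+B)/2-2\alpha mB}{\sqrt d}\le-\frac{\alpha m\sqrt d}2 .$$
The last step uses $d\le2B$ and $\alpha m\ge2$.

Lemma A.1 and the Cauchy–Schwarz inequality now give $\mathbb E\operatorname{dist}(\widetilde F)^2\ge c\alpha^2$. On the other hand, $\operatorname{dist}(\widetilde F)\le\alpha\|P\|$ and $\mathbb E\|P\|^4\le3\mathbb Er^{4m}\le C$. The Paley–Zygmund inequality completes the proof. ∎

**Proposition C.4.** *There is a universal $b>0$ such that, for $d^{-1/4}\le\alpha\le c$, an $(\alpha,N,b)$-pair exists with $N\ge d^{c/\alpha}$.*

*Proof.* Let $K=\lfloor c_0/\alpha\rfloor$ and $N=\lfloor d^{K/4}\rfloor$. Let $f^+$ be the supremum of the $1$-Lipschitz linear functions below $F_K$, or zero if there are none. Let $f^-=F_m$ if this function is $1$-Lipschitz, and zero otherwise. Condition 1 follows from Lemma C.3.

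Let $Q$ be the law of $\big(x,|x|(\frac12+\alpha\zeta/\sqrt d)\big)$. Condition 3 holds for small $b$ because $|x|\ge\sqrt d/2$ with probability $1-o(1)$.

For condition 2, note that $Ne^{-d}=o(1)$. By Lemmas C.2 and C.3, we may replace $f^+$ by $F_K$ and $f^-$ by $F_m$ at a total variation cost of $o(1)$. Let $k\in\{K,m\}$. Given the sample points, $(T_k(\theta_i))_{i\le N}$ is a centered Gaussian vector with covariance $\Sigma_{ij}=(\theta_i\cdot\theta_j)^k$. Since $k\ge K$ and $2K\le d^{1/4}$,
$$\mathbb E\|\Sigma-I\|_F^2\le N^2\,\mathbb E(\theta_1\cdot\theta_2)^{2K}\le N^2(2K/d)^K\le d^{-K/4}.$$
By Pinsker's inequality, the total variation distance between $N(0,\Sigma)$ and $N(0,I)$ is at most $2\|\Sigma-I\|_F$. This proves condition 2. ∎

### C.2 Random maxima of linear functions

**Proposition C.5.** *There is a universal $b>0$ such that, for $10d^{-1/2}\le\alpha\le1/10$, an $(\alpha,N,b)$-pair exists with $N=\lfloor c\exp(1/(4\alpha^2))\rfloor$.*

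*Proof.* **Cap estimates.** Put $s=1/(\alpha\sqrt d)\le1/10$ and $\eta=\alpha/\sqrt d=1/(ds)$. Let $\mu$ be the uniform measure on the sphere, and let $p(v)=\mu\{a:a\cdot\theta>v\}$. Abbreviate $p=p(s)$. The standard cap bound gives $p\le e^{-1/(2\alpha^2)}$.

The density $\pi(v)=-p'(v)$ is proportional to $(1-v^2)^{(d-3)/2}$. It is log-concave, and its logarithmic derivative is of order $-1/\eta$ on $[s-2\eta,s+\eta]$. Therefore
$$\pi(v)\asymp p/\eta\ \text{ on }[s-2\eta,s+\eta],\qquad p(s-2\eta)\le Cp .\tag{9}$$

**The two functions.** Let $\Pi$ be a Poisson process on the sphere with intensity $\mu/p$. Define
$$V(\theta)=\max\Big\{s,\ \max_{a\in\Pi}a\cdot\theta\Big\},\qquad f^+(x)=|x|V(\theta).$$
The function $f^+$ is convex and $1$-Lipschitz.

For $v\ge s$ we have $\mathbb P\{V(\theta)\le v\}=e^{-p(v)/p}$. Thus $V(\theta)$ has an atom of mass $e^{-1}$ at $s$. Above $s$ it has a density that is at most $C/\eta$ everywhere and at least $c/\eta$ on $(s,s+\eta)$.

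Let $H$ be the distribution function of $V(\theta)$ conditioned on $(s,s+\eta)$. Let $\omega$ be the piecewise linear map of $[0,1]$ through the points $(0,0)$, $(\frac13,1)$, $(\frac23,0)$ and $(1,1)$. It preserves Lebesgue measure. Put $\Psi=H^{-1}\circ\omega\circ H$ on $[s,s+\eta]$, and let $\Psi$ be the identity elsewhere. Then $\Psi$ is $C$-Lipschitz and preserves the law of $V(\theta)$. Define
$$f^-(x)=|x|\,\Psi(V(\theta)),$$
which is also $C$-Lipschitz.

**Conditions 2 and 3.** Let $Q$ be the law of $(x,|x|V')$, where $V'$ is independent of $x$ and distributed as $V(\theta)$. The bounds on the atom and the density give
$$Q\{|y-h(x)|\le b\alpha\}\le e^{-1}+Cb+o(1),$$
so condition 3 holds for small $b$.

The label at $x_i$ depends on $\Pi$ only through its restriction to the cap $\mathcal C_i=\{a:a\cdot\theta_i>s\}$. Couple these restrictions with independent Poisson processes that agree with $\Pi$ outside the overlaps of the caps. Averaged over the sample points, the coupling fails with probability at most
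$$\frac2p\sum_{i\ne j}\mathbb E\,\mu(\mathcal C_i\cap\mathcal C_j)\le2N^2p .$$
With independent processes, the examples have law $Q^{\otimes N}$ for either sign. Condition 2 thus holds whenever $N^2\le b/(20p)$.

**Condition 1.** For $a\in\Pi$ and $z\perp a$ with $\sqrt d/2\le|z|\le2\sqrt d$, consider the segment of points $x=z+ta$ on which $v:=a\cdot\theta$ lies in $(s,s+\eta)$. Call it *clean* if no other $a'\in\Pi$ has $a'\cdot\theta>s$ at any of its points. Distinct clean segments are disjoint. Let $\mathcal U$ be their union.

A segment has angular length at most $2\eta$. Given $a$ and $z$, it is therefore clean with probability at least $e^{-p(s-2\eta)/p}\ge c$. The Mecke formula, the independence of $|x|$ and $\theta$, and (9) give
$$\mathbb E\,\gamma(\mathcal U)\ge c\,\frac{p(s)-p(s+\eta)}p\ge c .$$
Since $\gamma(\mathcal U)\le1$, we have $\gamma(\mathcal U)\ge c$ with probability at least $c$.

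On a clean segment, $f^-=|z|\Psi(v)/\sqrt{1-v^2}$, and
$$0\le\frac{\Psi(v)}{\sqrt{1-v^2}}-\frac{\Psi(v)}{\sqrt{1-s^2}}\le4s^2\eta\le\frac\eta{25}.$$
There are intervals $I_1<I_2<I_3$ in $(s,s+\eta)$, each of length at least $c\eta$, with $\Psi\le s+\eta/4$ on $I_1\cup I_3$ and $\Psi\ge s+3\eta/4$ on $I_2$. They determine three pieces of the segment. Every value of $f^-$ on the middle piece exceeds every value on the outer pieces by at least $\alpha/5$.

A convex function cannot be larger at an intermediate point than at both outer points. Every convex $h$ therefore satisfies $|h-f^-|\ge\alpha/10$ throughout at least one of the three pieces.

On the segment, $|t|\le C/\alpha$, and $t$ ranges over an interval of length at most $C\alpha$. The Gaussian density thus varies by a bounded factor, and each piece carries a constant fraction of the segment's measure. Integrating over the clean segments gives $\operatorname{dist}(f^-)^2\ge c\alpha^2\gamma(\mathcal U)$. This proves condition 1. ∎

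**Proof of Theorem 3.3.** Apply Lemma A.2 to Propositions C.4 and C.5, in each case with $\alpha=10\varepsilon/b^2$. Proposition C.5 gives the lower bound $\exp(c/\varepsilon^2)$ throughout the stated range. Proposition C.4 gives $\exp(c\,\varepsilon^{-1}\log d)$ when $\varepsilon\ge d^{-1/4}$. For smaller $\varepsilon$ we have $\varepsilon^{-1}\log d\le C\varepsilon^{-2}$, so the first bound implies the second. The larger of the two exponents is at least half their sum, which proves the theorem. ∎
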